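\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\PGW}{\mathrm{PGW}}
\newcommand{\Td}{\mathbb{T}_d}
\newcommand{\Mreg}{M_{\mathrm{reg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the Optimal Performance at Each Depth of Local Algorithms\\ for Independent Sets in Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On sparse random graphs of large mean degree $\lambda$, local algorithms find independent sets of asymptotically half the optimal size, and no more. This statement leaves the depth of the algorithm unrestricted. We determine the best performance at each depth $r$, in the limit of many nodes. The optimal density is given by an explicit recursion that replaces $\lambda$ by $\ln\lambda$. The formula holds up to absolute constant factors for all $r\ge1$ and $\lambda\ge1$. It holds up to a factor $1+o(1)$ as $\lambda\to\infty$ whenever $r/\log^*\lambda$ tends to zero or to infinity. In particular, the optimal density at fixed depth $r$ is asymptotic to $(\log^*\lambda)^{r-1}/((r-1)!\,\lambda)$, a vanishing fraction of what greedy achieves. At depth $\tau\ln\lambda/\ln\ln\lambda$, the optimal performance ratio converges to $\min\{\tau,1\}/2$. The same results hold for random regular graphs. The upper bounds apply to message passing with messages of any size, including graph neural networks whose weights do not depend on the instance.
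\end{abstract}

\section{Introduction}

Random instances of NP-hard optimization problems are a standard testing ground for algorithms, because both the optimum and the output of a given procedure can often be computed on them. One of the best understood examples is the \emph{maximum independent set} (MIS) problem, which asks for a largest set of nodes of a graph $G$ that spans no edge. We write $\sigma(G)$ for the size of such a set. An algorithm $\mathcal A$ that returns an independent set of size $\sigma_{\mathcal A}(G)$ has \emph{performance ratio} $\sigma_{\mathcal A}(G)/\sigma(G)$.

On the Erd\H{o}s--R\'enyi graph $G(n,\lambda/n)$, the fraction $\sigma(G)/n$ converges in probability to a constant $\alpha(\lambda)$ \cite{BGT}, and $\alpha(\lambda)\sim2\ln\lambda/\lambda$ as $\lambda\to\infty$ \cite{Frieze}. The greedy algorithm attains half of this value. Coja-Oghlan and Efthymiou \cite{CE} related the difficulty of doing better to the geometry of the solution space. For \emph{local} algorithms, in which each node decides from a bounded neighborhood, the barrier is a theorem. Gamarnik and Sudan \cite{GS} showed that they are suboptimal, and Rahman and Vir\'ag \cite{RV} showed that their best ratio tends to $1/2$. Wein \cite{Wein} extended this to low-degree polynomials.

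Umar, Barbier, Jonckheere and S\'aenz \cite{UBJS} recently examined how this limit is approached. They found that degree-based greedy algorithms and max-product stay visibly above $1/2$ over a wide range of degrees. They concluded that neural solvers, which have been observed to lose to greedy heuristics \cite{ART}, should be measured against what simple local algorithms achieve. Such a comparison involves a third parameter besides $n$ and $\lambda$, namely the \emph{depth} $r$, or number of rounds of communication. A greedy algorithm runs until the graph is exhausted, whereas a network has a prescribed number of layers. The value $1/2$ corresponds to letting $r\to\infty$ before $\lambda\to\infty$, and it does not say what is achievable at a given depth.

Less is known about this question. In one round, Luby's rule \cite{Luby} gives density $1/(d+1)$ on $d$-regular graphs, and this is optimal for rules that must work on all graphs \cite{BHR}. Repeated rounds of greedy selection reach density about $\ln d/d$ at large girth \cite{LW}. The closest earlier results are in two papers of Khoury and Schild. In \cite{KS1} they show that two rounds already give density $\log^*d/(10^4d)$ on triangle-free $d$-regular graphs. In \cite{KS2} they consider a different graph, a $D$-regular tree whose nodes are replaced by large cliques joined by random bipartite graphs. They prove by an entropy argument that a depth-$r$ algorithm occupies a given clique with probability $O(r\ln D/D)$. On sparse random graphs we know of no upper bound that improves on the order $\ln\lambda/\lambda$ for any fixed $r\ge2$.

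In this paper we determine the optimal density at every depth up to constant factors. We also find its exact first-order asymptotics unless $r$ is of the order of $\log^*\lambda$. The two-round algorithm of \cite{KS1} turns out to have the optimal order, and each of a bounded number of further rounds gains another factor of order $\log^*\lambda$. The depth needed to reach the ratio $1/2-o(1)$ is $(1+o(1))\ln\lambda/\ln\ln\lambda$. On that scale, and up to that point, the best ratio is proportional to the depth.

Section~\ref{sec:alg} defines the model, describes the algorithms and states the results. Section~\ref{sec:disc} discusses the mechanism behind them and their consequences. The proofs are in Appendices~\ref{app:rec}--\ref{app:end}.

\section{Local algorithms for MIS and their asymptotic analysis}\label{sec:alg}

\subsection{Rules of bounded depth}

Give the nodes of a graph independent labels, uniform on $[0,1]$. A \emph{rule of depth $r$} is a measurable function that decides whether a node $v$ is selected from the isomorphism class of the labeled ball of radius $r$ rooted at $v$. The rule may depend on $\lambda$, and its computational cost is not restricted. A uniform label can encode any amount of private randomness, and we use this freely. A rule is \emph{admissible} if, on every locally finite tree, the selected nodes almost surely form an independent set.

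Let $\PGW(\lambda)$ be the Galton--Watson tree with Poisson$(\lambda)$ offspring. Define
\[
M(r,\lambda)=\lambda\,\sup\,\proba\big(\text{the root of }\PGW(\lambda)\text{ is selected}\big),
\]
where the supremum is over admissible rules of depth $r$. On $G(n,\lambda/n)$ we apply a rule at the nodes whose ball of radius $r+1$ is a tree. By local convergence, the fraction of selected nodes converges in probability to the probability above. Thus $M(r,\lambda)/\lambda$ is the optimal limiting density at depth $r$, and
\[
\mathcal P(r,\lambda)=\frac{M(r,\lambda)}{\lambda\,\alpha(\lambda)}
\]
is the optimal limiting performance ratio.

For random $d$-regular graphs, let $\Mreg(r,d)$ be $d$ times the corresponding supremum on the $d$-regular tree $\Td$. Here the output is only required to be independent on $\Td$.

\subsection{Parallel greedy algorithms}

The \emph{mass} of a set of nodes is its density multiplied by the mean degree. Our algorithms split the nodes at random into batches $V_1,V_2,\dots$ of prescribed masses. A node of a new batch has no neighbor in a previously constructed set of mass $x$ with probability $e^{-x}$. We combine three constructions.

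\paragraph{Local minimum.} A node is selected if its label is smaller than those of all its neighbors. This is Luby's rule, and it has depth $1$.

\paragraph{Repetition.} Run a given rule on $V_1$. Then run it on the nodes of $V_2$ that have no selected neighbor, and so on. Each batch waits until the preceding one has finished. Starting from the local minimum rule, this is a parallel greedy algorithm of the kind studied in \cite{LW}. It gains a bounded mass per round.

\paragraph{Pipelining.} Put $W_1=V_1$, and let $W_j$ consist of the nodes of $V_j$ with no neighbor in $W_1\cup\dots\cup W_{j-1}$. No edge joins two different sets $W_j$, so they can be processed simultaneously. Since $W_j$ is known after $j-1$ rounds, a total depth $r$ leaves $r-j+1$ rounds for it. The device of making a batch avoid all candidates of a much smaller batch, whether or not they end up selected, is taken from the two-round algorithm of \cite{KS1}. We apply it recursively inside each $W_j$.

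\paragraph{Asymptotic performance at a given depth.} For integers $r\ge1$ and real $\lambda\ge1$, define
\begin{equation}\label{eq:F}
F(r,\lambda)=
\begin{cases}
1&\text{for }1\le\lambda\le e,\\[2pt]
\min\Big\{\ln\lambda,\ \displaystyle\sum_{k=1}^{r}F(k,\ln\lambda)\Big\}&\text{for }\lambda>e.
\end{cases}
\end{equation}
We write $\ell_0=\lambda$ and $\ell_{i+1}=\max\{1,\ln\ell_i\}$ for the iterated logarithms, and $\log^*\lambda$ for the least $i$ with $\ell_i=1$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}[(a)]
\item For all $r\ge1$ and $\lambda\ge1$, we have $c\,F(r,\lambda)\le M(r,\lambda)\le C\,F(r,\lambda)$.
\item Let $\lambda\to\infty$, and let $r=r(\lambda)\ge1$ satisfy $r/\log^*\lambda\to0$ or $r/\log^*\lambda\to\infty$. Then
\[
M(r,\lambda)=(1+o(1))\,F(r,\lambda).
\]
\end{enumerate}
Both statements also hold for $\Mreg(r,d)$, with $\lambda=d\ge3$.
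\end{theorem}

Solving the recursion gives the following explicit regimes.

\begin{corollary}\label{cor:main}
As $\lambda\to\infty$:
\begin{enumerate}[(i)]
\item If $r\ge1$ is fixed, then $\displaystyle M(r,\lambda)\sim\frac{(\log^*\lambda)^{r-1}}{(r-1)!}$.
\item If $m\ge1$ is fixed, $r/\ell_{m+1}\to\infty$ and $r\le\ell_m/\ell_{m+1}$, then $\displaystyle M(r,\lambda)\sim\frac{r^m}{m!}\,\ell_{m+1}$.
\item If $r/\ln\ln\lambda\to\infty$, then $M(r,\lambda)\sim\min\{r\ln\ln\lambda,\ \ln\lambda\}$.
\end{enumerate}
The same asymptotics hold for $\Mreg$. In particular, if $r\sim\tau\ln\lambda/\ln\ln\lambda$ with $\tau>0$ fixed, then
\[
\mathcal P(r,\lambda)\longrightarrow\tfrac12\min\{\tau,1\}.
\]
\end{corollary}

\section{Discussion of the results}\label{sec:disc}

\subsection{Origin of the recursion}

We first outline the argument informally. If each set $W_j$ of the pipeline has mass $a$, then $V_j$ must have mass $ae^{(j-1)a}$. For moderate $r$ we can therefore afford $a=(\ln\lambda)^{1-o(1)}$. One problem of degree $\lambda$ and depth $r$ becomes $r$ separate problems of degree about $\ln\lambda$, with depths $r,r-1,\dots,1$. This is the sum in \eqref{eq:F}. The other term is the half-optimality bound.

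The main work is to show that every rule decomposes in the same way. Reveal the labels around a node one layer at a time, and follow the conditional probability that the node is selected. Classify the selected nodes by the first radius $k$ at which this probability exceeds a threshold slightly below $1/\ln\lambda$. We prove that the first $k$ layers do almost nothing to keep two nodes of the \emph{same} class from being adjacent. At radius $k$, on the other hand, the class is confined to a set of polylogarithmic mass. It thus faces a smaller version of the original problem, with $r-k$ rounds left, and we split it again at a threshold slightly below $1/\ln\ln\lambda$. The errors are summable over all scales, which is why the constants do not deteriorate during $\log^*\lambda$ iterations.

Several ingredients come from earlier work. Lemma~\ref{lem:ent} is a conditional form of the edge--vertex entropy inequality, which goes back to Bowen's $f$-invariant \cite{Bowen}; see also \cite{BGH}. Truncating conditional output probabilities and telescoping entropy over layers are central to \cite{KS2}. The occupancy bound proved there is analogous, up to constants, to one level of our decomposition, with $D$ in the role of $\ln\lambda$. To obtain the sharp constant inside a class we use correlated copies of the output, as in \cite{RV}, arranged so that each adds a small new part, as in \cite{Wein}.

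\subsection{Results for max-product and neural solvers}

The max-product algorithm of \cite{UBJS} uses weights that depend on the degrees. If it is stopped after $t$ iterations, and both ends of every conflicting edge are discarded, it becomes an admissible rule of depth at most $t+2$. By Corollary~\ref{cor:main}, it needs at least $(1-o(1))\ln\lambda/\ln\ln\lambda$ iterations to reach the ratio $1/2-o(1)$, whatever function of the degree is used as the weight.

The same bound holds for the number of layers of a message-passing network with independent random node features, followed by the same removal of conflicts. The width and the aggregation functions are arbitrary. With a fixed number of layers, the performance ratio tends to zero as $\lambda\to\infty$, even if the network is retrained for each $\lambda$. Networks that are optimized on the instance itself, or that use global pooling or a sequential decoder, are not rules of bounded depth and are not covered.

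These statements concern the limit $\lambda\to\infty$, taken after $n\to\infty$. The error terms involve iterated logarithms, so the formulas should not be read as numerical predictions at the degrees simulated in \cite{UBJS}.

\section{Conclusion}

We have shown that the optimal performance of local algorithms for MIS on sparse random graphs is governed at every depth by the recursion \eqref{eq:F}. At large degree the greedy value is out of reach of all shallow rules, and it is first attained, to leading order, at depth $(1+o(1))\ln\lambda/\ln\ln\lambda$. When $r$ is comparable to $\log^*\lambda$ we obtain only the order of magnitude. In that window our estimates do not allow us to neglect the subproblems of bounded degree at the end of the recursion, and the leading constant remains open.

\appendix

\section{Unfolding the recursion}\label{app:rec}

Write $F_i(t)=F(t,\ell_i)$. Induction in \eqref{eq:F} gives $F\ge1$ and $F_i(1)=1$. Hence
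\begin{equation}\label{eq:F1}
\min\{t,\ell_{i+1}\}\le F_i(t)\le\ell_{i+1}.
\end{equation}
Inserting this into \eqref{eq:F} gives, whenever $\ell_i>e$,
\begin{equation}\label{eq:F2}
\min\{\ell_{i+1},(t-\ell_{i+2})\ell_{i+2}\}\le F_i(t)\le\min\{\ell_{i+1},t\ell_{i+2}\}.
\end{equation}

In Appendices~\ref{app:rec}--\ref{app:up} we fix a cutoff $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant, and assume $\lambda>K$. Let $\nu\ge1$ be the least index with $\ell_\nu\le K$. Since $\ell_\nu>\ln K$, all of $\ell_0,\dots,\ell_{\nu+2}$ are large when $K$ is large, and each is at least twice the next. We write $o_K(1)$ for a quantity that tends to zero as $K\to\infty$, uniformly in $\lambda>K$, in the depth, in the level $i$ and in the rule under consideration.

We generate a family of integer sequences $r=t_0\ge t_1\ge\dots\ge t_i\ge1$, called \emph{schedules}. Such a sequence has \emph{level} $i$ and \emph{value} $F_i(t_i)$. The sequence $(r)$ is a schedule. A schedule is \emph{open} if
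\[
i<\nu\qquad\text{and}\qquad 2\le t_i\le\ell_{i+2}^2,
\]
and in that case its $t_i$ extensions by one term are also schedules. A schedule that is not open is \emph{final}, and it is of one of three kinds:
\[
\text{\emph{short}: } i<\nu,\ t_i=1;\qquad
\text{\emph{long}: } i<\nu,\ t_i>\ell_{i+2}^2;\qquad
\text{\emph{bottom}: } i=\nu .
\]
For an open schedule, $\sum_{k\le t_i}F_{i+1}(k)\le\ell_{i+2}^3\le\ell_{i+1}$, so its value is the sum of the values of its extensions. Therefore $F(r,\lambda)$ is the sum of the values of all final schedules.

Let $F^\circ$ be the total value of the short and long schedules, and let $B$ be the number of bottom schedules. A bottom schedule has value in $[1,K]$, so
\begin{equation}\label{eq:split}
F^\circ+B\le F(r,\lambda)\le F^\circ+KB.
\end{equation}

\begin{lemma}\label{lem:bottom}
Fix $K$ and let $\lambda\to\infty$. If $r/\log^*\lambda$ tends to $0$ or to $\infty$, then $B=o(F(r,\lambda))$.
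\end{lemma}

\begin{proof}
We have $\nu=\log^*\lambda-O(1)$. Also, an open schedule of level $\nu-1$ has at most $K^2$ extensions.

\emph{Suppose that $r/\nu\to0$.} Let $P_i$ be the number of open schedules of level $i$. Each has an extension ending in $1$, which is final and has value $1$. Thus $F(r,\lambda)\ge\sum_{i<\nu}P_i$, while $B\le K^2P_{\nu-1}$.

An open schedule of level $i$ has at least $i-r$ positions $h\in\{1,\dots,i\}$ with $t_h=t_{h-1}$. Deleting such a term gives an open schedule of level $i-1$, because the bounds $\ell_{h+2}^2$ decrease with $h$. The result and the position determine the original schedule, so $(i-r)P_i\le iP_{i-1}$. It follows that $P_{\nu-j}\ge(1-o(1))P_{\nu-1}$ for every fixed $j\ge1$. This proves the claim.

\emph{Suppose that $r/\nu\to\infty$.} We may assume that $(r)$ is open, since otherwise $B=0$. Let $m\ge0$ be the least index with $\ell_{m+2}\le r/(m+1)$, and put $\rho=r/(m+1)$. For large $\lambda$ we have $m\le\nu-2$, so $\rho\to\infty$. Moreover $\ell_{m+1}\ge\rho$. This follows from minimality if $m\ge1$, and from $r\le\ell_2^2\le\ell_1$ if $m=0$. Consequently $\ell_{h+2}^2\ge4^{m-1-h}\rho^2$ for $h<m$.

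Choose uniformly one of the $N=\binom{r-1+m}{m}$ sequences $r=t_0\ge\dots\ge t_m\ge1$. The $m+1$ gaps $t_0-t_1,\dots,t_{m-1}-t_m,t_m-1$ are exchangeable, so $\E t_h\le1+\rho(m+1-h)$. By Markov's inequality,
\[
\proba\big(t_h>\ell_{h+2}^2\text{ for some }h<m\big)=O(1/\rho).
\]
With $j=\lfloor\rho/2\rfloor$ we also have
\[
\proba(t_m>j)=\prod_{h=1}^m\frac{r-1-j+h}{r-1+h}\ge1-\frac{mj}{r}\ge\frac12 .
\]
Hence at least $N/3$ of these sequences are schedules with $t_m\ge\rho/2$. By \eqref{eq:F1} each has value at least $\rho/2$, so $F(r,\lambda)\ge N\rho/6$.

On the other hand, $\ell_{j+1}^2\le\ell_j$ for every $j$, which implies $\prod_{h\ge j}\ell_h\le\ell_j^2$. Counting the choices of $t_1,\dots,t_\nu$ gives
\[
B\le NK^2\prod_{m<h<\nu}\ell_{h+2}^2\le NK^2\ell_{m+3}^4\le NK^2(\ln\rho)^4=o(N\rho).\qedhere
\]
\end{proof}

\section{Performance of the parallel greedy algorithms}\label{app:low}

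The function $M$ is nondecreasing in the depth. It is also nondecreasing in the degree, because a rule can be run on the subgraph induced by a random subset of the nodes, and it then produces the same mass.

\begin{lemma}\label{lem:gadgets}
Let $a,b>0$, and let $t,T,p$ be positive integers.
\begin{enumerate}[(a)]
\item $M(1,a)\ge1-e^{-a}$.
\item If $0<z<M(t,b)$, then $M\big(T(t+1),\,Tbe^{Tz}\big)\ge Tz$.
\item If $p\le t$, then $M(t,\,pae^{pa})\ge\sum_{k=t-p+1}^{t}M(k,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The local minimum rule has mass $a\int_0^1e^{-ax}\,dx$, which proves (a).

For (b) and (c), split the nodes of a Poisson tree independently into batches $V_j$ of masses $b_j$, the mean degree being $\sum_jb_j$. Suppose that a set $S\subseteq V_{<j}:=V_1\cup\dots\cup V_{j-1}$ of mass $x$ is computed by a rule on the labeled subgraph induced by $V_{<j}$. Let $W$ be the set of nodes of $V_j$ with no neighbor in $S$.

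Given that the root is in $V_j$, its component in $V_j$ is $\PGW(b_j)$. Each node of this component has a Poisson number of children in $V_{<j}$, and the components of these children in $V_{<j}$ are independent copies of $\PGW(\sum_{h<j}b_h)$. The numbers of neighbors in $S$ are therefore independent Poisson$(x)$ variables. It follows that $W$ has mass $b_je^{-x}$ and that, given that the root is in $W$, its component in $W$ is $\PGW(b_je^{-x})$. A rule of mass $z$ on the latter tree, run on $W$ with fresh labels, thus produces mass $z$ in the whole tree.

For (b), random thinning gives an admissible depth-$t$ rule of mass exactly $z$ on $\PGW(b)$. Take $b_j=be^{(j-1)z}$ for $j\le T$. Let $I_j$ be the output of the rule on the nodes of $V_j$ with no neighbor in $I_1\cup\dots\cup I_{j-1}$. By induction, $I_j$ has mass $z$ and depth at most $j(t+1)$. The union of the $I_j$ is independent, and $\sum_jb_j\le Tbe^{Tz}$.

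For (c), take $b_j=ae^{(j-1)a}$ for $j\le p$, and form the pipelined sets $W_j$. By induction, $W_j$ has mass $a$ and depth $j-1$, and the component in $W_j$ of a root belonging to it is $\PGW(a)$. Run on $W_j$ any admissible rule of depth $t-j+1$. The union of the outputs is independent and has depth at most $t$, and $\sum_jb_j\le pae^{pa}$.
\end{proof}

\begin{lemma}\label{lem:fast}
As $a\to\infty$, uniformly over integers $t\ge(\ln\ln a)^2$,
\[
M(t,a)\ge(1-o(1))\min\{t\ln\ln a,\ \ln a\}.
\]
\end{lemma}

\begin{proof}
Since $M(1,1)>1/2$, Lemma~\ref{lem:gadgets}(b) gives $M(2T,Te^{T/2})\ge T/2$. Taking $T=\lfloor2\ln(x/(2\ln x))\rfloor$, we obtain
\begin{equation}\label{eq:greedy}
M(k,x)\ge(1-o(1))\ln x\qquad\text{for }k\ge4\ln x,\ x\to\infty.
\end{equation}
Now put $L=\ln a$ and $w=\ln L$, and let
\[
p=\lfloor w^{3/2}\rfloor,\qquad x=L/w^3,\qquad s=p+\lceil4w\rceil,\qquad b=pxe^{px}.
\]
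Then $\ln x\sim w$, $s\sim p$ and $\ln b=o(L)$. By Lemma~\ref{lem:gadgets}(c) and \eqref{eq:greedy}, there is $z<M(s,b)$ with $z\sim pw$. Apply Lemma~\ref{lem:gadgets}(b) with
\[
T=\Big\lfloor\min\Big\{\frac{t}{s+1},\ \frac{L-\ln(bL)}{z}\Big\}\Big\rfloor .
\]
We have $T(s+1)\le t$. Since $T\le L$, we also have $Tbe^{Tz}\le a$. Both terms of the minimum tend to infinity, so $Tz\sim\min\{tw,L\}$.
\end{proof}

\begin{proposition}\label{prop:low}
$M(r,\lambda)\ge(1-o_K(1))F^\circ+B/2$.
\end{proposition}

\begin{proof}
Put $a_i=\ell_i/\ell_{i+1}^3$, so that $M(r,\lambda)\ge M(r,a_0)$. For an open schedule of level $i$ ending in $t$, we have $ta_{i+1}\le\ell_{i+1}/\ell_{i+2}$. For large $K_0$ this implies $ta_{i+1}e^{ta_{i+1}}\le a_i$. Lemma~\ref{lem:gadgets}(c) with $p=t$ then gives
\[
M(t,a_i)\ge\sum_{k=1}^tM(k,a_{i+1}).
\]
Hence $M(r,a_0)$ is at least the sum of $M(t_i,a_i)$ over all final schedules.

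By Lemma~\ref{lem:gadgets}(a), every term is at least $1-o_K(1)\ge1/2$. This accounts for the short and bottom schedules. For a long schedule, Lemma~\ref{lem:fast} and \eqref{eq:F2} give
\[
M(t_i,a_i)\ge(1-o_K(1))\min\{t_i\ell_{i+2},\ell_{i+1}\}\ge(1-o_K(1))F_i(t_i).\qedhere
\]
\end{proof}

\section{Upper bound for arbitrary rules on the regular tree}\label{app:up}

In this appendix we prove the following matching bound.

\begin{proposition}\label{prop:up}
If $\lambda/2\le d\le\lambda$, then $\Mreg(r,d)\le(1+o_K(1))F^\circ+KB$.
\end{proposition}

\paragraph{Notation.} A \emph{field} on $\Td$ is a family $f=(f_v)$ with values in $[0,1]$, obtained by applying one isomorphism-invariant measurable function to the labeled ball of some fixed radius around each node. It is \emph{$k$-local} if that radius can be taken to be $k$. We identify sets with their indicators. Let $\mathcal B_k(v)$ denote the labels within distance $k$ of $v$. For a fixed edge $uv$, put
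\[
f^{[k]}_v=\E[f_v\mid\mathcal B_k(v)],\qquad |f|=d\,\E f_v,\qquad\ip fg=d^2\,\E[f_ug_v].
\]
Then $f^{[k]}$ is a $k$-local field of mass $|f|$, and $\ip{f^{[0]}}{g^{[0]}}=|f||g|$. A set $X$ is almost surely independent exactly when $\ip XX=0$.

We will sometimes \emph{enlarge} the labels by adding data at each node, in such a way that the enlarged labels are still i.i.d. This does not change $f^{[k]}$ for a field $f$ of the original labels.

Let $\mathcal E_k=(\mathcal B_k(u),\mathcal B_k(v))$. For a neighbor $w$ of $v$, let $\mathcal S_w$ denote the labels at distance $k+1$ from $v$ in the branch through $w$. We call these $d$ blocks the \emph{shells} around $\mathcal B_k(v)$. They are independent of each other and of $\mathcal B_k(v)$. Let $\mathcal L_v=(\mathcal S_w)_{w\ne u}$, and define $\mathcal L_u$ symmetrically. Then
\begin{equation}\label{eq:shell}
\mathcal E_k=(\mathcal B_k(v),\mathcal S_u),\qquad
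\mathcal B_{k+1}(v)=(\mathcal E_k,\mathcal L_v),\qquad
\mathcal E_{k+1}=(\mathcal E_k,\mathcal L_u,\mathcal L_v).
\end{equation}
In particular, $\mathcal B_{k+1}(u)$ and $\mathcal B_{k+1}(v)$ are independent given $\mathcal E_k$.

We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. If $f$ vanishes outside a set $A$, then Jensen's inequality and $h(x)\le x\ln(e/x)$ give
\begin{equation}\label{eq:jensen}
d\,\E h(f_v)\le|f|\ln\frac{e|A|}{|f|}.
\end{equation}

\subsection{Two entropy estimates}

\begin{lemma}\label{lem:ent}
Let $(f_s)_{s\in\Sigma}$ be finitely many fields that sum to $1$. Given the labels, draw $Y_w\in\Sigma$ with probabilities $((f_s)_w)_{s\in\Sigma}$, independently over nodes $w$. Then for every $k\ge0$ and $\Gamma\subseteq\Sigma^2$,
\[
\bigg|\Big(\sum_{(s,t)\in\Gamma}\ip{f_s}{f_t}\Big)^{1/2}-\Big(\sum_{(s,t)\in\Gamma}\ip{f_s^{[k]}}{f_t^{[k]}}\Big)^{1/2}\bigg|^2\le2d\,H(Y_v\mid\mathcal B_k(v)).
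\]
\end{lemma}

\begin{proof}
Put $V_j=H(Y_v\mid\mathcal B_j(v))$ and $J_j=H(Y_u,Y_v\mid\mathcal E_j)$. We use \eqref{eq:shell} at radius $j$, and the superadditivity of mutual information over independent variables. By symmetry,
\[
J_j-J_{j+1}=I(Y_u,Y_v;\mathcal L_u,\mathcal L_v\mid\mathcal E_j)\ge2I(Y_v;\mathcal L_v\mid\mathcal E_j).
\]
The chain rule gives
\[
V_j-V_{j+1}=I(Y_v;\mathcal S_u\mid\mathcal B_j(v))+I(Y_v;\mathcal L_v\mid\mathcal E_j).
\]
By superadditivity over the $d$ shells, the first term is at most $(V_j-V_{j+1})/d$. Hence
\[
J_j-J_{j+1}\ge2(1-1/d)(V_j-V_{j+1}).
\]
If all the fields are $R$-local, with $R\ge k$, then $J_R=2V_R$. Summing over $k\le j<R$ yields
\[
2V_k-J_k\le\frac2d(V_k-V_R)\le\frac2d\,V_k.
\]
The left side is the relative entropy of the law of $(\mathcal E_k,Y_u,Y_v)$ with respect to a second law. Under the second law, given $\mathcal E_k$, the variables $Y_u$ and $Y_v$ are drawn independently from the fields $f_s^{[k]}$. If an event has probabilities $P$ and $P'$ under two laws, then $(\sqrt P-\sqrt{P'})^2$ is at most their relative entropy. Apply this to the event $(Y_u,Y_v)\in\Gamma$ and multiply by $d^2$.
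\end{proof}

The next lemma shows that $\ip{f^{[j]}}{g^{[j]}}$ cannot decrease much while the conditional probabilities are small. It also covers the step at which they become large.

\begin{lemma}\label{lem:cross}
Let $0\le k<j$, $0<\varepsilon\le1$ and $y,L\ge1$. Let $f,g$ be fields of mass at most $y$ that vanish outside a $k$-local set $A$ with $\ln(e|A|)\le L$. If $f^{[j-1]}\le\varepsilon$ and $g^{[j-1]}\le\varepsilon$, then
\[
\ip{f^{[j]}}{g^{[j]}}^{1/2}\ge\ip{f^{[k]}}{g^{[k]}}^{1/2}-5\sqrt{\varepsilon yL}.
\]
\end{lemma}

\begin{proof}
Write $f'=f^{[j-1]}$, $g'=g^{[j-1]}$ and $Q=\ip{f'}{g'}$. Both $f'$ and $g'$ vanish outside $A$. For $0\le x\le z$ with $z\ge1$, the inequality $x(1-\ln x)\le1$ gives
\begin{equation}\label{eq:xz}
x\ln(e|A|/x)\le x(L-1)+1\le zL.
\end{equation}

\emph{From radius $k$ to radius $j-1$.} Apply Lemma~\ref{lem:ent} to $Y=(Y',Y'')$, whose coordinates are conditionally independent Bernoulli variables with means $f'/\varepsilon$ and $g'/\varepsilon$. Let $\Gamma$ be the event $Y'_u=Y''_v=1$. By \eqref{eq:jensen} and \eqref{eq:xz}, we have $d\,H(Y_v\mid\mathcal B_k(v))\le2yL/\varepsilon$. Therefore
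\begin{equation}\label{eq:longstep}
\sqrt Q\ge\ip{f^{[k]}}{g^{[k]}}^{1/2}-2\sqrt{\varepsilon yL}.
\end{equation}

\emph{From radius $j-1$ to radius $j$.} Define $a,b\ge0$ by
\[
\E[f^{[j]}_u\mid\mathcal E_{j-1}]=af'_u,\qquad\E[g^{[j]}_v\mid\mathcal E_{j-1}]=bg'_v,
\]
with $a=1$ when $f'_u=0$ and $b=1$ when $g'_v=0$. Conditional independence and the inequality $ab\ge1-(1-a)_+-(1-b)_+$ give
\begin{equation}\label{eq:ab}
\ip{f^{[j]}}{g^{[j]}}=d^2\,\E[f'_ug'_vab]\ge Q-d^2\,\E[f'_ug'_v(1-a)_+]-d^2\,\E[f'_ug'_v(1-b)_+].
\end{equation}
Fix $\mathcal B_{j-1}(v)$ with $g'_v>0$. Then $g^{[j]}_v/g'_v$ is a probability density with respect to the product law of the $d$ shells, and $b$ is its marginal density on $\mathcal S_u$. The density is at most $1/g'_v$, so its relative entropy is at most $\ln(1/g'_v)$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Multiplying by $g'_v$, averaging and using the symmetry of the shells, we get
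\[
d\,\E[g'_v(b\ln b-b+1)]\le\E[g'_v\ln(1/g'_v)]\le\E h(g'_v).
\]
Since $(1-b)_+^2\le2(b\ln b-b+1)$, it follows from \eqref{eq:jensen} and \eqref{eq:xz} that $d^2\,\E[g'_v(1-b)_+^2]\le2yL$. By Cauchy--Schwarz,
\[
d^2\,\E[f'_ug'_v(1-b)_+]\le\big(d^2\,\E[(f'_u)^2g'_v]\big)^{1/2}\sqrt{2yL}\le\sqrt{2\varepsilon yLQ}.
\]
The term containing $a$ satisfies the same bound. Thus \eqref{eq:ab} implies
\[
\ip{f^{[j]}}{g^{[j]}}^{1/2}\ge\sqrt Q-2\sqrt{2\varepsilon yL}.
\]
Together with \eqref{eq:longstep} and $2+2\sqrt2<5$, this proves the lemma.
\end{proof}

\subsection{Decomposition by crossing times}

Let $X$ be an $r$-local independent set on $\Td$, where $\lambda/2\le d\le\lambda$. Lemma~\ref{lem:ent} for the family $(X,1-X)$ with $k=0$, together with \eqref{eq:jensen}, gives $|X|^2\le2|X|\ln(ed/|X|)$. Hence
\begin{equation}\label{eq:crude}
|X|\le2\ln(ed).
\end{equation}
Define the thresholds
\[
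\varepsilon_0=\frac1\lambda,\qquad\varepsilon_i=\frac1{\ell_i\,\ell_{i+1}^6}\quad(1\le i\le\nu).
\]
They satisfy $\ln(1/\varepsilon_i)=(1+o_K(1))\ell_{i+1}$.

To each integer sequence $\kappa=(k_0,\dots,k_i)$ with $0=k_0\le\dots\le k_i\le r$ and $i\le\nu$, we attach a \emph{class} $X_\kappa$ and a \emph{container} $A_\kappa$. At level $0$ the class is $X$ and the container is the set of all nodes. Given $\kappa'=(k_0,\dots,k_{i-1})$, let
\[
\theta_v=\min\big\{j\ge k_{i-1}:(X_{\kappa'}^{[j]})_v>\varepsilon_i\big\},
\]
with $\min\emptyset=\infty$. For $\kappa=(\kappa',k_i)$, put
\[
A_\kappa=\{v:\theta_v=k_i\},\qquad X_\kappa=X_{\kappa'}\cap A_\kappa.
\]
By induction every class is $r$-local. Hence $\theta_v\le r$ on $X_{\kappa'}$, and each class of level below $\nu$ is partitioned by its children. The container $A_\kappa$ is $k_i$-local. For $i\ge1$ we have
\begin{align}
&X_\kappa^{[k_i]}>\varepsilon_i\text{ on }A_\kappa,\quad\text{and so}\quad|A_\kappa|\le|X_\kappa|/\varepsilon_i;\label{eq:P1}\\
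&X_\kappa^{[k_i-1]}\le\varepsilon_i\quad\text{if }k_i>k_{i-1}.\label{eq:P2}
\end{align}
Indeed, $X_\kappa^{[k_i]}=X_{\kappa'}^{[k_i]}A_\kappa$. For \eqref{eq:P2}, the event $\{\theta_v\ge k_i\}$ is $(k_i-1)$-local, so $X_\kappa^{[k_i-1]}\le X_{\kappa'}^{[k_i-1]}\mathbf 1_{\{\theta\ge k_i\}}\le\varepsilon_i$.

\begin{lemma}\label{lem:class}
Let $\kappa$ have level $i\le\nu$. Put $k=k_i$, $y=|X_\kappa|$, $\bar y=\max\{1,y\}$ and $\eta=10\,\ell_{i+1}^{-3}$.
\begin{enumerate}[(a)]
\item All fields $f,g\le X_\kappa$, possibly of enlarged labels, satisfy
\[
\ip{f^{[k]}}{g^{[k]}}^{1/2}\ge\sqrt{|f||g|}-\eta\sqrt{\bar y}.
\]
\item $y\le(1+o_K(1))\,\ell_{i+1}$.
\item If $k=r$, then $y=o_K(1)$.
\item If $k=r-1$, then $y\le1+o_K(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) together by induction on $i$. The proof of (a) uses only the bound $y\le2\ell_{j+1}$ at the earlier levels $j$. The proof of (b) derives from (a) an error term that is uniform in $i$. So one large $K_0$ closes the induction.

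\emph{Proof of (a).} Let $A_j$ be the container of $(k_0,\dots,k_j)$, for $j<i$. We have $|A_0|=d$. For $j\ge1$, \eqref{eq:P1} and the induction hypothesis give $|A_j|\le2\ell_j\ell_{j+1}^7$. In both cases $\ln(e|A_j|)\le3\ell_{j+1}$.

The fields $f$ and $g$ vanish outside $A_j$ and are bounded by the class of $(k_0,\dots,k_{j+1})$. If $k_{j+1}>k_j$, then \eqref{eq:P2} allows us to apply Lemma~\ref{lem:cross} between these two radii. The loss is at most
\[
5\sqrt{3\varepsilon_{j+1}\ell_{j+1}\bar y}=5\sqrt3\,\ell_{j+2}^{-3}\sqrt{\bar y}.
\]
If $k_{j+1}=k_j$, there is no loss. We start from $\ip{f^{[0]}}{g^{[0]}}=|f||g|$ and sum over $j<i$. Since $\sum_{j<i}\ell_{j+2}^{-3}\le\frac87\ell_{i+1}^{-3}$ and $5\sqrt3\cdot\frac87<10$, this proves (a).

\emph{Proof of (b).} We may assume $y\ge1$. Then $|A_\kappa|\le y/\varepsilon_i$, also when $i=0$. Fix $\delta\le1/2$ with $1/\delta$ a positive integer, and put $m=1+\delta^{-2}$.

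We construct $m$ labelings. For $j\ge2$, the $j$th is obtained from the preceding one by resampling each label independently with probability $q_j$. Let $X_j$ be the class $X_\kappa$ computed from the $j$th labeling. The mass of $X_j\setminus(X_1\cup\dots\cup X_{j-1})$ is a polynomial in $q_j$. It equals $0$ at $q_j=0$ and is at least $y(1-my/d)$ at $q_j=1$. By \eqref{eq:crude}, the latter exceeds $\delta y$ when $K$ is large in terms of $\delta$. We choose $q_j$ so that this mass equals $\delta y$.

Regard the $m$ labels of a node as one enlarged label. Let $Y_v=\{j:v\in X_j\}$, and let $f_S$ be the indicator of $Y_v=S$, for $S\subseteq\{1,\dots,m\}$. The set $\{Y\ne\emptyset\}$ has mass
\[
U=y\big(1+(m-1)\delta\big)=y(1+1/\delta).
\]
It lies in the union of the $m$ copies of $A_\kappa$, which is $k$-local and has mass at most $my/\varepsilon_i$. By \eqref{eq:jensen},
\begin{equation}\label{eq:HY}
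d\,H(Y_v\mid\mathcal B_k(v))\le U\ln\frac{emy}{\varepsilon_iU}+Um\ln2\le U\big(\ln(1/\varepsilon_i)+2m\big).
\end{equation}

Let $\Gamma$ consist of the pairs $(S,T)$ with $S\cap T\ne\emptyset$. Each $X_j$ is independent, so $\ip{f_S}{f_T}=0$ on $\Gamma$. For $(S,T)\in\Gamma$, both $f_S$ and $f_T$ are bounded by a common $X_j$. Part (a), applied to the $j$th labeling, gives
\[
\ip{f_S^{[k]}}{f_T^{[k]}}\ge|f_S||f_T|-2\eta y^{3/2}\ge|f_S||f_T|-2\eta y^2.
\]
For each $j$, consider the pairs with $j\in S\cap T$ and with $j=\min S$ or $j=\min T$. These families are disjoint, because $j=\min(S\cap T)$. Their total weight $\sum|f_S||f_T|$ is $y^2$ for $j=1$, and $y^2-(1-\delta)^2y^2$ for each $j\ge2$. Therefore
\[
\sum_{(S,T)\in\Gamma}|f_S||f_T|\ge y^2\big(1+(m-1)\delta(2-\delta)\big)=2y^2/\delta.
\]
Lemma~\ref{lem:ent} and \eqref{eq:HY} now yield
\[
y^2\big(2/\delta-2\cdot4^m\eta\big)\le2y(1+1/\delta)\big(\ln(1/\varepsilon_i)+2m\big).
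\]
For fixed $\delta$ this gives $y\le(1+\delta+o_K(1))\ell_{i+1}$. Since $\delta$ can be arbitrarily small, (b) follows.

\emph{Proof of (c).} Take $f=g=X_\kappa$ in (a). The left side vanishes, so $y\le\eta\sqrt{\bar y}$. As $\eta<1$, this gives $y\le\eta$.

\emph{Proof of (d).} Put $p=X_\kappa^{[r-1]}$. Say that \emph{$u$ blocks $v$} if $\proba(v\in X_\kappa\mid\mathcal E_{r-1})=0$, and use the same definition on every directed edge. Given $\mathcal E_{r-1}$, the events $u\in X_\kappa$ and $v\in X_\kappa$ are independent and mutually exclusive. So almost surely one end of each edge blocks the other.

Given $\mathcal B_{r-1}(v)$, the events that the various neighbors block $v$ depend on different shells and are independent. Almost surely none of them occurs when $v\in X_\kappa$. Hence
\[
p_v\le\exp\Big(-\sum_{w\sim v}\proba\big(w\text{ blocks }v\mid\mathcal B_{r-1}(v)\big)\Big).
\]
It follows that every $(r-1)$-local set $S\subseteq\{p>0\}$ satisfies
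\begin{equation}\label{eq:block}
\ip SS\le2d^2\,\proba(v\in S,\ u\text{ blocks }v)\le2d\,\E[S_v\ln(1/p_v)].
\end{equation}

For $s>0$, take $S=\{p\ge e^{-s}\}$ and put $q=\ip SS^{1/2}$. Suppose first that $i\ge1$. By \eqref{eq:P1}, we have $p\ge\gamma:=\max\{e^{-s},\varepsilon_i\}$ on $S$. The field $f=\gamma X_\kappa S/p$, set to zero outside $S$, is at most $X_\kappa$ and satisfies $f^{[r-1]}=\gamma S$. Part (a) gives
\[
|S|\le q+\eta\sqrt{\bar y}/\gamma.
\]
If $i=0$, then $r=1$, so $S$ is $0$-local and $|S|=q$. The same inequality therefore holds. Combining it with \eqref{eq:block},
\[
d\,\E\big(s-\ln(1/p_v)\big)_+\le s|S|-\frac{q^2}2\le\frac{s^2}2+\frac{s\eta\sqrt{\bar y}}{\gamma}.
\]
We multiply by $e^{-s}$ and integrate, using $\int_0^\infty e^{-s}(s-x)_+\,ds=e^{-x}$ for $0\le x\le\infty$. With $s_0=\ln(1/\varepsilon_i)\le2\ell_{i+1}$, this gives
\[
y=d\,\E p_v\le1+\eta\sqrt{\bar y}\int_0^\infty s\min\{1,e^{s_0-s}\}\,ds=1+\eta\sqrt{\bar y}\,\Big(\frac{s_0^2}2+s_0+1\Big).
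\]
Thus $y\le1+o_K(1)\sqrt{\bar y}$, which implies (d).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Associate with the schedule $(t_0,\dots,t_i)$ the class with $k_j=r-t_j$. The class of an open schedule is partitioned into the classes of its extensions and one additional class, for which $k_{i+1}=r$. By Lemma~\ref{lem:class}(c) the additional class has mass $o_K(1)$. We charge it to the extension ending in $1$, which is final. Each final schedule is charged at most once, so it remains to bound the classes of the final schedules.

The class of a short schedule has mass at most $1+o_K(1)$ by Lemma~\ref{lem:class}(d), and the schedule has value $1$. For a long schedule, apply Lemma~\ref{lem:class}(b) both to its class and to the $t_i+1$ children of that class. By \eqref{eq:F2} and $t_i>\ell_{i+2}^2$, the mass is at most
\[
(1+o_K(1))\min\{\ell_{i+1},(t_i+1)\ell_{i+2}\}\le(1+o_K(1))F_i(t_i).
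\]
Finally, a bottom schedule contributes at most $2\ell_{\nu+1}+o_K(1)\le K$, including its charge. Summing gives $|X|\le(1+o_K(1))F^\circ+KB$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:end}

The lower bound was proved on Poisson trees and the upper bound on regular trees. One comparison transfers both. It is a padding argument in the spirit of \cite{RV}, arranged so that the depth is preserved exactly.

\begin{lemma}\label{lem:transfer}
Let $d\to\infty$, and let $\mu\sim d$ with $\mu\ge d+d^{2/3}$. Then $\Mreg(r,d)\ge(1-o(1))M(r,\mu)$, uniformly in $r\ge1$.
\end{lemma}

\begin{proof}
Let $Z$ be Poisson$(\mu)$. Each node $v$ of $\Td$ draws a uniform label and an independent copy $D_v$ of $1+Z$. Call $v$ \emph{good} if $D_v\ge d$, and \emph{bad} otherwise. A good node also draws $D_v-d$ independent labeled copies of $\PGW(\mu)$, and a list of $d$ further copies conditioned on the root having fewer than $d-1$ children.

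Delete the bad nodes. Attach to each good node its $D_v-d$ unconditioned trees, and as many trees from the start of its list as it had bad neighbors. Seen from a good node $v$, the resulting component is a Galton--Watson tree in which $v$ has $D_v$ children and all other nodes have Poisson$(\mu)$ offspring. Indeed, each deleted node has been replaced by a node whose degree has the same conditional law. The ball of radius $r$ around $v$ in this component is determined by the data within distance $r$ of $v$ in $\Td$.

Run an admissible depth-$r$ rule of mass $z$ on each component, and keep the selected good nodes. They form an $r$-local independent set of $\Td$. Since $\proba(1+Z=j)=(j/\mu)\proba(Z=j)$, its density is at least
\[
\frac d\mu\Big(\frac z\mu-\proba(Z<d)\Big).
\]
The Poisson tail bound gives $\mu\,\proba(Z<d)\to0$, and $M(r,\mu)\ge1-1/e$. Taking the supremum over rules proves the lemma.
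\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda>K\ge K_0$. Proposition~\ref{prop:low} bounds $M(r,\lambda)$ from below. Lemma~\ref{lem:transfer} with $\mu=\lambda$ and $d=\lfloor\lambda-\lambda^{2/3}\rfloor$, followed by Proposition~\ref{prop:up}, bounds it from above. We obtain
\begin{equation}\label{eq:final}
(1-o_K(1))(F^\circ+B/2)\le M(r,\lambda)\le(1+o_K(1))(F^\circ+KB).
\end{equation}
The same bounds hold for $\Mreg(r,d)$ with $\lambda=d$. The upper one is Proposition~\ref{prop:up}. The lower one follows from Lemma~\ref{lem:transfer} with $\mu=d+d^{2/3}$, the inequality $M(r,\mu)\ge M(r,d)$ and Proposition~\ref{prop:low}.

For (a), take $K=K_0$ and combine \eqref{eq:final} with \eqref{eq:split}. In the remaining range $\lambda\le K_0$, the quantities $F$, $M$ and $\Mreg$ all lie between $1/2$ and $K_0$. Here the lower bounds on $M$ and $\Mreg$ come from the local minimum rule.

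For (b), fix $K$ and let $\lambda\to\infty$. Lemma~\ref{lem:bottom} and \eqref{eq:split} give $B=o(F)$ and $F^\circ\sim F$. By \eqref{eq:final}, all limit points of $M/F$ and of $\Mreg/F$ are within $o_K(1)$ of $1$. Now let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:main}(b) applies in all three cases, so it suffices to evaluate $F$.

(i) For $r=1$ we have $F=1$. For fixed $r\ge2$ and all sufficiently large $x$, we have $r\ln\ln x\le\ln x$, so the sum attains the minimum in \eqref{eq:F}. By induction on $r$,
\[
F(r,x)-F(r,\ln x)=\sum_{k<r}F(k,\ln x)\sim\frac{(\log^*x)^{r-2}}{(r-2)!}\qquad(x\to\infty).
\]
Sum this over $x=\ell_0,\ell_1,\dots$ until $x$ falls below a large constant, using $\log^*\ell_i=\log^*\lambda-i$.

(ii) For $t\le r$, the sum attains the minimum in the definition of $F_i(t)$ for every $i<m$. For $i=m-1$ it is at most $r\ell_{m+1}\le\ell_m$. For $i<m-1$ and large $\lambda$ it is at most $r^m\ell_{m+1}\le\ell_m^{m}\le\ell_{i+1}$. So $F(r,\lambda)$ is the sum of $F_m(t_m)$ over all sequences $r\ge t_1\ge\dots\ge t_m\ge1$. There are $(1+o(1))r^m/m!$ such sequences, and all but a fraction $o(1)$ of them have $t_m\ge\ell_{m+1}$. By \eqref{eq:F1}, these terms equal $\ell_{m+1}$ and the others are no larger.

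(iii) This is \eqref{eq:F2} with $i=0$.

The last assertion follows from (iii) and $\lambda\alpha(\lambda)\sim2\ln\lambda$ \cite{Frieze}.
\end{proof}

\end{document}
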